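# A Short Analysis of Adam and Yogi for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaheer, Reddi, Sachan, Kale and Kumar proved that ADAM and YOGI, run without momentum on a smooth nonconvex problem, approach stationarity up to a term proportional to the gradient variance. Most of their proof controls the correlation between the adaptive learning rate and the current gradient. We give one short proof of both theorems. Completing a square in each coordinate yields the stated bounds with no correlation estimate, no condition on $\beta_2$, and at least twice the original range of learning rates. One further application of Young's inequality improves the explicit constants in their appendix, and lowers the dependence of the noise term from $\sqrt{1-\beta_2}$ to $1-\beta_2$. A similarly short argument handles momentum $\beta_1\le\sqrt{\beta_2}$.

## 1 Introduction

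Consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{s\sim\mathbb P}[\ell(x,s)], \tag{1}$$

for a loss $\ell$ that is smooth in $x$ but need not be convex. RMSPROP [10], ADAM [8] and YOGI [12] modify stochastic gradient descent (SGD) by giving each coordinate an effective learning rate $w$ computed from the observed gradients. Such methods can fail to converge with a fixed minibatch size [9]. Zaheer et al. [12] showed that large minibatches restore convergence: after $T$ steps with minibatch size $b$, the expected squared gradient norm is $O(1/T+1/b)$.

The difficulty is that $w$ depends on the stochastic gradient $g$ that it multiplies, so the update is biased. In [12], $w$ is replaced by a surrogate that does not depend on the current sample, and the resulting error is estimated separately for each algorithm.

This step can be avoided. Let $u$ be the true gradient coordinate and $L$ the smoothness constant. Whenever $0\le w\le 1/L$,

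$$-wug+\frac L2w^2g^2\;\le\;\frac w2\left(g^2-2ug\right)\;=\;\frac w2(g-u)^2-\frac w2u^2. \tag{2}$$

The left side, summed over coordinates, bounds the change in $f$. On the right side $w$ multiplies only squares, so deterministic upper and lower bounds on $w$ suffice, however $w$ depends on $g$.

**Contributions.**

- We derive Theorems 1 and 2 of [12] directly from (2), for every $\beta_2\in[0,1]$ and every $\eta\le\epsilon/L$. The only property of the algorithms that is used is that their second-moment estimates stay bounded.
- The appendix of [12] contains finer bounds, whose noise terms vanish as $\eta\to0$ and $\beta_2\to1$. We recover and improve these, constants included, by keeping the slack in (2). One calculation covers both algorithms.
- We add a short proof for the case with momentum, which is not analyzed in [12].

**Related Work.** Completing the square as in (2) is a standard device for gradient descent with errors; see Friedlander and Schmidt [5] and Ajalloeian and Stich [1]. The closest and shortest earlier argument for adaptive methods that we know is the descent lemma of Guo et al. [7, Appendix B], which uses the same identity. They bound its two quadratic terms separately, and so require $\eta\le\epsilon^2/(2L(G+\epsilon))$ for ADAM, where $G$ bounds the gradient coordinates. This is smaller than the range in [12] by the factor $\epsilon/(G+\epsilon)$. Our first bound is their argument with the two terms compared within each coordinate, and we claim no novelty for the identity.

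Barakat and Bianchi [2] obtain a bound of the form $O(1/T+\sigma^2)$ with momentum, using a Lyapunov function. Our momentum proof uses their function with a different coefficient. Neither their bound nor the descent lemma of [7] has a noise coefficient that vanishes as $\eta\to0$ and $\beta_2\to1$, so neither gives the explicit bounds of [12].

Our second bound combines a surrogate learning rate with Young's inequality, following Ward et al. [11] and Défossez et al. [3]. The surrogate is the previous learning rate, as in the YOGI proof of [12]. We apply it only to the centered cross term that is left after expanding the square, and this keeps the estimate to two lines. The bounds of [3] allow any learning rate, but their noise terms depend on $dG^2$ instead of the variance. Zhang et al. [13] treat weaker smoothness and noise assumptions. Dereich and Jentzen [4] obtain an error term of order $(1-\beta_2)^2$ for RMSPROP under additional Polyak–Łojasiewicz and nondegeneracy conditions.

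**Notation.** Products, quotients, square roots, signs, absolute values and inequalities of vectors are taken coordinatewise, with $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is Euclidean, and $v_{t,i}$ is coordinate $i$ of $v_t$.

## 2 Preliminaries

We keep the assumptions of [12]. For all $x,y\in\mathbb R^d$ and all $s$,

$$\|\nabla\ell(x,s)-\nabla\ell(y,s)\|\le L\|x-y\|,\qquad \|\nabla\ell(x,s)\|_\infty\le G,$$

$$\mathbb E_{s\sim\mathbb P}\|\nabla\ell(x,s)-\nabla f(x)\|^2\le\sigma^2.$$

Then $\nabla f$ is $L$-Lipschitz, and integrating along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{3}$$

The initial point $x_1$ is fixed, and $\Delta:=f(x_1)-\inf f$ is assumed finite. At step $t$, the vector $g_t$ is the average of $\nabla\ell(x_t,s)$ over $b$ fresh independent samples. Write

$$u_t=\nabla f(x_t),\qquad \xi_t=g_t-u_t,$$

and let $\mathbb E_t$ denote expectation given the samples drawn before step $t$. Since variances of independent samples add,

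$$|g_t|\le G,\qquad \mathbb E_t[\xi_t]=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2/b. \tag{4}$$

The output $x_a$ is drawn uniformly from $x_1,\dots,x_T$, independently of the samples. It is *$\delta$-accurate* if $\mathbb E\|\nabla f(x_a)\|^2\le\delta$. The *stochastic first-order (SFO) complexity* is the number $bT$ of sample gradients used. For SGD, $O(1/\delta^2)$ gradients suffice [6].

## 3 Algorithms

Both methods have parameters $\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. They start from $m_0=v_0=0$ and iterate

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_t=\frac{\eta}{\sqrt{v_t}+\epsilon},\qquad x_{t+1}=x_t-w_tm_t.$$

They differ only in the rule for $v_t$. It is convenient to set

$$\lambda=\frac{L\eta}{\epsilon},\qquad \kappa=\frac{G\sqrt{1-\beta_2}}{\epsilon}.$$

As in the theorems of [12], Sections 3.1 and 3.2 take $\beta_1=0$. The proofs of our theorems are in the Appendix.

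### 3.1 Adam

ADAM uses $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.

**Theorem 1.** *Let $\beta_1=0$, $\beta_2\in[0,1]$ and $\eta\le\epsilon/L$. With $H=G$, the output of ADAM satisfies both*

$$\mathbb E\|\nabla f(x_a)\|^2\le(H+\epsilon)\left[\frac{2\Delta}{\eta T}+\frac{\sigma^2}{\epsilon b}\right] \tag{5}$$

*and*

$$\mathbb E\|\nabla f(x_a)\|^2\le\frac{4(H+\epsilon)}{3-\lambda}\left[\frac{\Delta}{\eta T}+\left(\frac\lambda2+(1-\lambda)\kappa^2\right)\frac{\sigma^2}{\epsilon b}\right]. \tag{6}$$

Theorem 1 of [12] asserts the bound $O(\Delta/(\eta T)+\sigma^2)$ for $b=1$, under the conditions $\lambda\le1/2$ and $\kappa\le1/4$. It is therefore contained in (5). The explicit inequality at the end of their proof follows from (6).

**Corollary 1** (the bound of [12, Appendix A]). *If $\beta_1=0$, $\lambda\le1/2$ and $\kappa\le1/4$, then ADAM satisfies*

$$\mathbb E\|\nabla f(x_a)\|^2\le2\left(\sqrt{\beta_2}\,G+\epsilon\right)\left[\frac{\Delta}{\eta T}+\left(\frac\lambda2+\kappa\right)\frac{\sigma^2}{\epsilon b}\right].$$

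Indeed, $(1-\lambda)\kappa^2\le\kappa$ and $4/(3-\lambda)\le8/5$. Moreover, $G\le\sqrt{\beta_2}\,G+\kappa\epsilon$ gives $G+\epsilon\le\frac54(\sqrt{\beta_2}\,G+\epsilon)$.

### 3.2 Yogi

YOGI uses $v_t=v_{t-1}-(1-\beta_2)\operatorname{sign}(v_{t-1}-g_t^2)\,g_t^2$.

**Theorem 2.** *Let $\beta_1=0$, $\beta_2\in[0,1]$ and $\eta\le\epsilon/L$. The output of YOGI satisfies (5) and (6) with $H=\sqrt2\,G$.*

Theorem 2 of [12] assumes $\lambda\le\sqrt{\beta_2}/2$ and $\kappa\le1/4$, and is again contained in (5). Its explicit form follows from (6) by comparing coefficients.

**Corollary 2** (the bound of [12, Appendix B]). *If $\beta_1=0$, $\lambda\le\sqrt{\beta_2}/2$ and $\kappa\le1/4$, then YOGI satisfies*

$$\mathbb E\|\nabla f(x_a)\|^2\le2\left(\sqrt2\,G+\epsilon\right)\left[\frac{\Delta}{\eta T}+\left(\frac{\lambda}{2\sqrt{\beta_2}}+\kappa\right)\frac{\sigma^2}{\epsilon b}\right].$$

Substituting into (5) and (6) gives the following rates, where $O(\cdot)$ hides $L,G,\epsilon,\sigma$ and $\Delta$.

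**Corollary 3.** *Run ADAM or YOGI with $\beta_1=0$.*

1. *For a fixed $\eta\le\epsilon/L$ and any $\beta_2$, we have $\mathbb E\|\nabla f(x_a)\|^2=O(1/(\eta T)+1/b)$. Taking $b=\Theta(T)$ gives SFO complexity $O(1/\delta^2)$.*
2. *For $b=1$, $\eta=\epsilon/(L\sqrt T)$ and $1-\beta_2\le1/\sqrt T$, we have $\mathbb E\|\nabla f(x_a)\|^2=O(1/\sqrt T)$. The SFO complexity is again $O(1/\delta^2)$.*

The first part contains Corollaries 2–5 of [12]. To reach the rate in the second part, their bounds need $1-\beta_2=O(1/T)$. The milder scaling used here appears for RMSPROP in [13].

### 3.3 Momentum

The next result is not needed for the theorems of [12]. It covers, for instance, the usual values $\beta_1=0.9$ and $\beta_2=0.999$.

**Theorem 3.** *Let $\beta_1<1$, $\beta_1\le\sqrt{\beta_2}$ and $\eta\le\epsilon/(2L)$. Then ADAM (with $H=G$) and YOGI (with $H=\sqrt2\,G$) satisfy*

$$\mathbb E\|\nabla f(x_a)\|^2\le\frac{2(H+\epsilon)}{1-\beta_1}\left[\frac{\Delta}{\eta T}+\frac{\sigma^2}{\epsilon b}\right].$$

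The corresponding bound in [2, Theorem 3] has the prefactor $(1-\beta_1)^{-2}$.

## 4 Discussion

The proof separates two effects that are treated together in [12]. Large minibatches give convergence because the effective learning rates lie between a positive constant and $1/L$. Taking $\beta_2$ near $1$ makes those rates change slowly, which is needed only to shrink the coefficient of the variance.

In particular, for $\beta_1=0$, the bound (5) holds for any rule with $0\le v_t\le H^2$. For $\beta_2<1$ this includes the debiased estimates $v_t/(1-\beta_2^t)$. For ADAM, the debiased estimate is an average of squared gradients, so $H=G$ works. For YOGI, put $r=t(1-\beta_2)$. Then $v_t\le G^2\min(2,r)$ by (7) below, and $1-\beta_2^t\ge1-e^{-r}\ge r/(1+r)$, so $H=\sqrt3\,G$ works.

Like the bounds of [12], ours deteriorate as $\epsilon\to0$. We make no claim for $\beta_1>\sqrt{\beta_2}$.

# Appendix

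Inside a sum over $i$, the letters $w,u,g,\xi,m$ denote coordinate $i$ of $w_t,u_t,g_t,\xi_t,m_t$. For fixed $T$, all random variables below are bounded.

## A Proof of Theorems 1 and 2

Both algorithms satisfy

$$0\le v_t\le H^2,\qquad |v_t-v_{t-1}|\le(1-\beta_2)G^2. \tag{7}$$

The first bound follows by induction. For ADAM, $v_t$ is a convex combination of $v_{t-1}$ and $g_t^2\le G^2$. For YOGI, a coordinate moves by at most $g_{t,i}^2$, downward only from above $g_{t,i}^2$ and upward only from below it, so it stays in $[0,2G^2]$. The second bound is then immediate from the update rules.

Thus $\eta/(H+\epsilon)\le w_t\le\eta/\epsilon$. In particular $Lw_t\le\lambda\le1$, and (3) gives

$$f(x_{t+1})-f(x_t)\le\sum_i w\left(\frac\lambda2g^2-ug\right). \tag{8}$$

**Proof of (5).** Since $\lambda\le1$ and $g^2-2ug=\xi^2-u^2$,

$$f(x_{t+1})-f(x_t)\le\frac12\sum_iw\left(\xi^2-u^2\right)\le\frac{\eta}{2\epsilon}\|\xi_t\|^2-\frac{\eta}{2(H+\epsilon)}\|u_t\|^2.$$

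Summed over $t=1,\dots,T$, the left side is at least $-\Delta$. Taking expectations, using (4), and multiplying by $2(H+\epsilon)/(\eta T)$ gives (5). This already proves both theorems of [12] as they are stated.

**Proof of (6).** Let $w'=w_{t-1,i}$, where $w_0=\eta/\epsilon$. By (7) and the inequality $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$,

$$|w'-w|=w\,\frac{\left|\sqrt{v_{t,i}}-\sqrt{v_{t-1,i}}\right|}{\sqrt{v_{t-1,i}}+\epsilon}\le\kappa w.$$

The product $w'u$ is determined before step $t$, so $\mathbb E[w'u\xi]=0$. Young's inequality $\kappa|u\xi|\le u^2/4+\kappa^2\xi^2$ then yields

$$-\mathbb E[wu\xi]=\mathbb E[(w'-w)u\xi]\le\mathbb E\left[w\left(\frac{u^2}4+\kappa^2\xi^2\right)\right].$$

Substitute $g=u+\xi$ in (8), apply this estimate to the cross term, and use the bounds on $w$:

$$\begin{aligned}
\mathbb E[f(x_{t+1})-f(x_t)]
&\le\mathbb E\sum_iw\left[\frac\lambda2\xi^2-\left(1-\frac\lambda2\right)u^2-(1-\lambda)u\xi\right]\\
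&\le\mathbb E\sum_iw\left[\left(\frac\lambda2+(1-\lambda)\kappa^2\right)\xi^2-\frac{3-\lambda}{4}u^2\right]\\
&\le\left(\frac\lambda2+(1-\lambda)\kappa^2\right)\frac{\eta\sigma^2}{\epsilon b}-\frac{(3-\lambda)\eta}{4(H+\epsilon)}\,\mathbb E\|u_t\|^2.
\end{aligned}$$

Summing over $t$ as before gives (6). $\square$

## B Proof of Theorem 3

The bounds (7) do not depend on $\beta_1$. Both algorithms also satisfy $v_t\ge\beta_2v_{t-1}$. This is immediate for ADAM. For YOGI, a coordinate decreases only when $g_{t,i}^2<v_{t-1,i}$, and then by $(1-\beta_2)g_{t,i}^2$. Since $\beta_1\le\sqrt{\beta_2}$, it follows that $w_{t-1}\ge\beta_1w_t$.

Define

$$K_t=\frac{\beta_1}{2(1-\beta_1)}\sum_iw_{t,i}\,m_{t,i}^2,$$

so that $K_t\ge0$ and $K_0=0$. Using $w_{t-1}\ge\beta_1w_t$ and then $\beta_1m_{t-1}=m_t-(1-\beta_1)g_t$, we get

$$K_t-K_{t-1}\le\sum_iw\,\frac{\beta_1m^2-(\beta_1m_{t-1,i})^2}{2(1-\beta_1)}=\sum_iw\left(gm-\frac{m^2}2-\frac{1-\beta_1}2g^2\right).$$

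Since $Lw_t\le1/2$, inequality (3) gives $f(x_{t+1})-f(x_t)\le\sum_iw\,(m^2/4-um)$. Add the two inequalities and use $\xi m-m^2/4\le\xi^2$:

$$\begin{aligned}
f(x_{t+1})+K_t-f(x_t)-K_{t-1}
&\le\sum_iw\left(\xi^2-\frac{1-\beta_1}2g^2\right)\\
&\le\frac\eta\epsilon\|\xi_t\|^2-\frac{(1-\beta_1)\eta}{2(H+\epsilon)}\|g_t\|^2.
\end{aligned}$$

Summed over $t=1,\dots,T$, the left side is at least $-\Delta$. By (4), $\mathbb E\|\xi_t\|^2\le\sigma^2/b$ and $\mathbb E\|g_t\|^2\ge\mathbb E\|u_t\|^2$. Taking expectations and multiplying by $2(H+\epsilon)/((1-\beta_1)\eta T)$ proves the theorem. $\square$
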